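# Which Feature Maps Are Good for Planning? Sharp Lebesgue-Constant Thresholds and a $2^{O(d)}$ Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite set of $d$-dimensional feature vectors, we ask how many calls to a generative model are needed to estimate, in the uniform norm, an optimal $\gamma$-discounted action-value function that is linear or nearly linear in the features. The environment may group the feature vectors into states arbitrarily, the number of actions is unrestricted, and computation is free. Let $N(\lambda)$ be the least number of points from which a linear operator can reproduce the features with *Lebesgue constant* at most $\lambda$. It is classical that planning is easy when $N(\lambda)$ is small for some $\lambda<1/\gamma$.

Our first contribution is a converse for **every** feature map: any planner needs $N(1+2/\gamma)$ queries, up to a factor $d^2$ and logarithms. Both thresholds are optimal. For each $\lambda$ strictly between them, some feature maps have $N(\lambda)\le d$ and need exponentially many queries, while others have exponentially large $N(\lambda)$ and need only $O(d^2)$.

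Our second contribution is an adaptive planner that works for every feature map. It has error $\alpha$ plus $O(1/(1-\gamma))$ times the misspecification error, and it uses $2^{O(d)}(1-\gamma)^{-4}\alpha^{-2}$ queries up to logarithms. For $\gamma\ge1/2$, the worst-case query complexity is therefore $2^{\Theta(d)}$, up to a fixed polynomial in the effective horizon.

## 1 Introduction

The choice of features matters in reinforcement learning (RL) with linear value functions [Konidaris et al., 2011], but theory says little about which choices are good. Suppose we assume only that the optimal action-value function lies in the span of the features. Planning can then require exponentially many simulator calls [Weisz et al., 2021]. The features in that result are built for the proof, so it does not tell us whether a given feature map is usable. On the positive side, fitted value iteration converges if its regression step expands uniform errors by less than $1/\gamma$ [Gordon, 1995, Tsitsiklis and Van Roy, 1996]. This is a statement about one algorithm, and a better algorithm might need no such condition.

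Maran and Szepesvári [2025] propose the Lebesgue constant as the quantity that separates good features from bad ones. They show that it controls how much a least-squares fit amplifies misspecification, and that auxiliary features can lower it. Their theorems concern a single regression. We ask whether the same quantity governs planning, whatever the algorithm.

Our first contribution shows that it does, and determines the exact extent. If any planner succeeds with $n$ queries for a feature map, then $\widetilde{\mathcal O}(d^2n)$ auxiliary features bring its Lebesgue constant down to $1+2/\gamma$ (Theorem 3). So the ability to stabilize regression with auxiliary features is *necessary* for efficient planning. Neither the necessary level $1+2/\gamma$ nor the sufficient level $1/\gamma$ can be improved (Theorem 4). For long horizons, these levels approach $3$ and $1$. Over a finite horizon, we also show that a Lebesgue constant above $3$ compounds from stage to stage for every planner (Theorem 5).

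Our second contribution concerns the worst case. Reaching a Lebesgue constant below $1/\gamma$ can take $(c/(1-\gamma))^{(d-1)/2}$ points. To our knowledge, all earlier guarantees for arbitrary features and action sets have the horizon either in the base or in the exponent of an exponential. We remove this dependence using the convexity of the Bellman operator. Our planner examines $2^{O(d)}$ adaptively chosen points, up to logarithms, and its query count has only a fourth power of the effective horizon (Theorem 8). This matches the $2^{\Omega(d)}$ lower bound up to the constant in the exponent.

Throughout, the planner knows the features and may query any point, and we count queries rather than running time. The lower bounds use large action sets.

## 2 Problem Formulation

Let $\mathcal X$ be a finite set and $\varphi:\mathcal X\to\mathbb R^d$ a feature map whose values span $\mathbb R^d$. None of our upper bounds depends on $|\mathcal X|$. We write $\mathcal F=\{\varphi(\cdot)^\top\theta:\theta\in\mathbb R^d\}$, and $\mathbb B$ for its unit ball in the uniform norm $\|\cdot\|_\infty$. For $f:\mathcal X\to\mathbb R$, let $\max f=\max_xf(x)$, and let $\mathcal E_\infty(f)=\min_{g\in\mathcal F}\|f-g\|_\infty$ be its *misspecification error*.

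A *decision process* assigns to each $x\in\mathcal X$ the law $P_x$ of a pair $(r,A)$. Here $r\in[-1,1]$ is a reward and $A\subseteq\mathcal X$ is the nonempty set of choices available next. For $\gamma\in(0,1)$, the Bellman operator is

$$(Tf)(x)=\mathbb E_{(r,A)\sim P_x}\Big[r+\gamma\max_{y\in A}f(y)\Big].$$

Its fixed point $q^*$ is the optimal action-value function, and $\|q^*\|_\infty\le1/(1-\gamma)$.

Every finite Markov decision process (MDP) is of this form, with $\mathcal X$ the state-action pairs and $A$ the pairs at the next state. Conversely, a decision process is an MDP whose states are the nonempty sets $A$, whose actions are the points $y\in A$, and in which $(A,y)$ has feature vector $\varphi(y)$. Thus **our upper bounds apply to all MDPs with the given features, and our lower bounds are realized by MDPs with the same set of feature vectors.**

A *planner* knows $\varphi$ and $\gamma$. A *query* at $x$ returns an independent draw from $P_x$. Queries may be adaptive and randomized, and the planner ends by returning a function $\hat q:\mathcal X\to\mathbb R$. The *query complexity* $\mathcal Q_\gamma(\mathcal F)$ is the least $n\ge1$ for which some planner with at most $n$ queries achieves $\|\hat q-q^*\|_\infty<1/6$, with probability at least $2/3$, on every process with $q^*\in\mathcal F$. Our lower bounds also hold for *exact queries*, which reveal the whole law $P_x$.

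The notation $\widetilde{\mathcal O}$ hides logarithmic factors. Unless we say otherwise, $c$ and $C$ are positive absolute constants.

## 3 Characterizing the cost of a feature map

The Lebesgue constant of a linear operator $R$ on $\mathbb R^{\mathcal X}$ is $\Lambda(R)=\sup_{\|f\|_\infty\le1}\|Rf\|_\infty$. If $R$ fixes every element of $\mathcal F$, Lebesgue's lemma gives $\|f-Rf\|_\infty\le(1+\Lambda(R))\mathcal E_\infty(f)$. We measure a feature map by the price of making this constant small.

**Definition 1** (Norming number). *For $\lambda\ge1$, a set $S\subseteq\mathcal X$ is $\lambda$-norming if $\|g\|_\infty\le\lambda\max_{x\in S}|g(x)|$ for all $g\in\mathcal F$. The least size of such a set is $N(\lambda)$, also written $N_{\mathcal F}(\lambda)$.*

Up to polynomial factors and a small change in $\lambda$, this is the total number of features, original and auxiliary, needed to reach Lebesgue constant $\lambda$.

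**Proposition 1.** *Let $\lambda\ge1$.*

*(a) Some operator $R$ fixes $\mathcal F$, reads its argument at only $N(\lambda)$ points, and has $\Lambda(R)\le\lambda$. In particular, its rank is at most $N(\lambda)$.*

*(b) If an operator of rank $D$ fixes $\mathcal F$ and has Lebesgue constant at most $\lambda$, then $N((1+\eta)\lambda)=\widetilde{\mathcal O}(dD\lambda/\eta)$ for every $\eta\in(0,1]$.*

Part (b) covers least squares under any design, and the weighted ridge operators of Maran and Szepesvári [2025].

We first record the sufficient condition. It is essentially due to Tsitsiklis and Van Roy [1996], and we state it in finite-sample form.

**Proposition 2.** *Let $1\le\lambda<1/\gamma$, $L=2\lambda/(1-\gamma\lambda)$ and $\alpha,\delta\in(0,1)$. There is a planner that makes $\widetilde{\mathcal O}\big(dN(\lambda)L^2(1-\gamma)^{-2}\alpha^{-2}\big)$ non-adaptive queries and, on every process, satisfies with probability at least $1-\delta$*

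$$\|\hat q-q^*\|_\infty\le(1+4L)\,\mathcal E_\infty(q^*)+\alpha.$$

The main result of this section is a converse that assumes nothing about the features or the algorithm.

**Theorem 3.** *For every feature map and every $\gamma\in(0,1)$,*

$$\mathcal Q_\gamma(\mathcal F)\ \ge\ \frac{c\,N}{d^2\log^2(2N)},\qquad\text{where } N=N(1+2/\gamma).$$

All proofs are in the Appendix. A large norming number yields many functions in $\mathcal F$, each with a tall peak that is hard to find. We make each of them, after scaling, the exact optimal value function of a process. These processes have the same transitions, and their deterministic rewards differ only where the functions are large.

It is natural to suspect that the gap between $1/\gamma$ and $1+2/\gamma$ comes from the proofs. In fact, both numbers are exact.

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\lambda\in(1/\gamma,\,1+2/\gamma)$. There are $c',C'>0$, depending only on $\gamma$ and $\lambda$, such that for all sufficiently large $d$:*

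*(a) some $d$-dimensional feature map has $N(\lambda)\le d$ and $\mathcal Q_\gamma(\mathcal F)\ge e^{c'd}$;*

*(b) some $d$-dimensional feature map has $N(\lambda)\ge e^{c'd}$ and $\mathcal Q_\gamma(\mathcal F)\le C'd^2$.*

| Level $\lambda$ | Is polynomial $N(\lambda)$ sufficient? | Is it necessary? |
|---|---|---|
| $1\le\lambda<1/\gamma$ | yes | no |
| $1/\gamma<\lambda<1+2/\gamma$ | no | no |
| $\lambda\ge1+2/\gamma$ | no | yes |

Table 1: Norming numbers and query complexity polynomial in $d$, for fixed $\gamma$ and $\lambda$.

**Amplification over a finite horizon.** Above the upper threshold, the size of the Lebesgue constant still matters. Consider $H$ undiscounted stages with laws $P_{h,x}$, so that $q_h^*=T_hq_{h+1}^*$ and $q^*_{H+1}=0$. A query names a stage and a point. We call the process *$\varepsilon$-misspecified* if $\mathcal E_\infty(q_h^*)\le\varepsilon$ for all $h$, and we ask for an estimate $\hat q$ of $q_1^*$.

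**Theorem 5.** *Fix any feature map, $\lambda\ge3$, $H\ge1$ and $\varepsilon>0$. Put $N=N(\lambda)$.*

*(a) With $HN$ exact queries, fitted value iteration has $\|\hat q-q_1^*\|_\infty\le2\lambda^H\varepsilon$ on every $\varepsilon$-misspecified process.*

*(b) If a planner makes at most $n$ exact queries, where $1\le n\le cN/(d\log2N)^2$, then on some $\varepsilon$-misspecified process, with probability at least $1/2$,*

$$\|\hat q-q_1^*\|_\infty\ge\min\Big\{\frac16,\ \Big(\frac{\lambda-1}2\Big)^H\varepsilon\Big\}.$$

Part (a) is the usual error propagation [Zanette et al., 2019]. Part (b) says that, with a somewhat smaller budget, no algorithm improves the base of the exponential by more than a factor of three.

### 3.1 Feature families closed under products

Polynomial and trigonometric features come in families that are closed under multiplication. For such families, the two thresholds lead to a single criterion. Let $\mathcal F^\ell$ be the span of all products of $\ell$ elements of $\mathcal F$.

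**Corollary 6.** *Let $\mathcal C$ be a collection of feature spaces. Call a quantity polynomial if it is bounded over $\mathcal F\in\mathcal C$ by a polynomial in $\dim\mathcal F$, which may depend on $\ell$, $\gamma$ and $\lambda$. The following are equivalent:*

1. *For some $\gamma$ and every $\ell$, $\mathcal Q_\gamma(\mathcal F^\ell)$ is polynomial.*
2. *For every $\gamma$ and every $\ell$, $\mathcal Q_\gamma(\mathcal F^\ell)$ is polynomial.*
3. *For every $\lambda>1$ and every $\ell$, $N_{\mathcal F^\ell}(\lambda)$ is polynomial.*

## 4 Planning without a stable operator

Proposition 2 can be very expensive for long horizons. If the feature vectors form a fine net of the Euclidean sphere, a $\lambda$-norming set with $\lambda<1/\gamma$ yields a covering of the sphere by caps of radius $O(\sqrt{1-\gamma})$. It therefore has at least $(c/(1-\gamma))^{(d-1)/2}$ points. Zanette [2021] proves a lower bound of this type for batch methods. We now show that adaptive planners avoid it.

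To *probe* a point $x$ is to query it $s$ times and form the empirical backup

$$\widehat T_xf=\frac1s\sum_{t=1}^s\Big(r_t+\gamma\max_{y\in A_t}f(y)\Big).$$

Whatever the samples are,

$$\widehat T_x\text{ is convex},\qquad \widehat T_xf-\widehat T_xg\le\gamma\max(f-g). \tag{1}$$

Put $B=2/(1-\gamma)$. For a probed set $S$ and a tolerance $\tau>0$, define

$$\mathcal V_\tau(S)=\{f\in B\,\mathbb B:\ |f(x)-\widehat T_xf|\le\tau\ \text{ for all }x\in S\},\qquad W_\tau(S)=\operatorname{conv}\mathcal V_\tau(S)+\tau\mathbb B.$$

The set $\mathcal V_\tau(S)$ holds the candidates that remain, and we want its diameter to be small. The next lemma compares a candidate with any *mixture* of candidates.

**Lemma 1.** *Let $f\in\mathcal V_\tau(S)$ and $h\in W_\tau(S)$. If $S$ contains a point at which $f-h$ attains its maximum over $\mathcal X$, then $\max(f-h)\le4\tau/(1-\gamma)$.*

Comparing two candidates directly would require a probe at a near-maximizer of their difference, accurate to a relative error of order $1-\gamma$. Doing this for all pairs takes a fine net. A mixture, however, can be moved inside a convex body until $f-h$ lands *exactly* on a point of a coarse net. If the probes leave no room for this move, then the body has lost volume.

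**Algorithm 1** (input: a tolerance $\tau$). Start with $S=\emptyset$ and repeat:

1. Let $W=W_\tau(S)$. Choose $z\in W$ such that $K=W-z$ has $\operatorname{vol}(K\cap-K)\ge2^{-d}\operatorname{vol}K$.
2. Choose $Z\subset\mathcal F$ with $|Z|\le64^d$ and $K-\tfrac14K\subseteq Z+\tfrac14K$.
3. For each $v\in Z$, probe a maximizer of $v$ and add it to $S$.
4. Stop if the updated $\mathcal V_\tau(S)$ is empty, or if $z+\tfrac12K\subseteq W_\tau(S)$.

**Theorem 7.** *For every feature map and all backups satisfying (1), the choices in Algorithm 1 are possible. The algorithm stops after at most $256^d\big(1+2d\log(1+B/\tau)\big)$ probes, and then $\mathcal V_\tau(S)$ is empty or has diameter at most $20\tau/(1-\gamma)$.*

Our planner runs Algorithm 1 for a geometric sequence of tolerances. It returns the element of $B\,\mathbb B$ whose largest residual $|f(x)-\widehat T_xf|$ over the probed points is smallest. It does not need to know the misspecification error.

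**Theorem 8.** *For every feature map and all $\gamma,\alpha,\delta\in(0,1)$, this planner makes at most*

$$\frac{C^d}{(1-\gamma)^4\alpha^2}\,\log^3\frac2{\alpha\delta(1-\gamma)}$$

*queries. On every process, with probability at least $1-\delta$,*

$$\|\hat q-q^*\|_\infty\le\frac{81}{1-\gamma}\,\mathcal E_\infty(q^*)+\alpha.$$

The amplification factor has the best possible order for a query bound independent of $|\mathcal X|$. To see this, let $\mathcal F$ be the constants and let $A=\mathcal X$ always. Let all rewards vanish, except possibly for a reward $2\varepsilon$ at one hidden point. The misspecification error is at most $\varepsilon$. The hidden reward changes $q^*$ by $2\varepsilon/(1-\gamma)$ in the uniform norm, and detecting it takes $\Omega(|\mathcal X|)$ queries.

**Remark 1** (Episodic problems). *Suppose $q_h^*=\varphi_h^\top\theta$ for one vector $\theta$ shared by all $H$ stages. Set $\gamma=H/(H+1)$, multiply the features and rewards of stage $h$ by $\gamma^{H-h}\ge1/e$, and append an absorbing point with zero features and reward. The result is a realizable discounted process, so $2^{O(d)}\,\widetilde{\mathcal O}(H^4/\alpha^2)$ queries suffice. We do not obtain this bound when each stage has its own parameter vector.*

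## 5 Case study: Fourier bases

Let $\mathcal X$ be a finite subset of the torus $[0,2\pi)^m$, and let $k\ge1$. The *full* Fourier basis of order $k$ spans the trigonometric polynomials of degree at most $k$ in each variable, so $d=(2k+1)^m$. A common economy is to drop the terms that couple different variables [Konidaris et al., 2011]. This leaves the *uncoupled* basis, with $d=2km+1$.

**Proposition 9.** *(a) Suppose $\mathcal X$ contains the equispaced grid with $\lceil5k\sqrt{m/(1-\gamma)}\rceil$ points per coordinate. For the full basis,*

$$N\Big(\frac2{1+\gamma}\Big)\le d\,\Big(\frac{9m}{1-\gamma}\Big)^{m/2}.$$

*(b) Suppose $\mathcal X\supseteq\{0,\pi\}^m$ and $\gamma\ge1/2$. If $\mathcal F$ contains $\cos x_1,\dots,\cos x_m$, as the uncoupled basis does, then $\mathcal Q_\gamma(\mathcal F)\ge c\,e^{m/50}/m^4$.*

For fixed $m$ and $\gamma$, the full basis thus supports planning with $\widetilde{\mathcal O}(d^2)$ queries at every order $k$. This holds even though the Lebesgue constant of least squares under the uniform distribution on the torus is unbounded in $k$. Dropping the coupled terms makes the number of features linear in $m$, but the number of queries remains exponential in $m$.

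Applying part (b) to the span of the $m$ cosines, and combining it with Theorem 8, gives the worst-case complexity.

**Corollary 10.** *For $\gamma\ge1/2$, with the supremum over all $d$-dimensional feature maps,*

$$\frac{c\,e^{d/50}}{d^4}\ \le\ \sup_{\mathcal F}\mathcal Q_\gamma(\mathcal F)\ \le\ \frac{C^d}{(1-\gamma)^4}\log^3\frac2{1-\gamma}.$$

## 6 Related works

In *regression and bandits*, Du et al. [2020] showed that misspecification can be amplified by a factor of order $\sqrt d$. Lattimore et al. [2020] characterized uniform estimation for a given feature matrix through norming subsets. Their result is the one-step ancestor of Theorems 3 and 5. Maran and Szepesvári [2025, 2026] developed the Lebesgue-constant viewpoint for random design and for kernel bandits. Norming sets are also studied in approximation theory [Kashin et al., 2023, Krieg and Ullrich, 2026].

In *approximate dynamic programming*, sufficient conditions on the features go back to Gordon [1995] and Tsitsiklis and Van Roy [1996]. Zanette et al. [2019] and Shariff and Szepesvári [2020] give finite-sample guarantees under related anchor and core-set assumptions. We know of no earlier necessary condition that holds for all feature maps and all adaptive planners.

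*Lower bounds under realizability* were proved for specially constructed features by Weisz et al. [2021], Wang et al. [2021] and Weisz et al. [2022], and for batch data by Zanette [2021]. We borrow from Weisz et al. [2021] the idea of hiding one action among many while keeping the Bellman equation exact elsewhere. Exponential worst-case hardness, as on the left of Corollary 10, is also their discovery. What is new here is the construction inside an arbitrary feature set, with the optimal constant. The general upper bounds that we know of come from least-squares value iteration, at a cost $d^{O(H)}$ [Weisz et al., 2021], or from fine nets, whose size has the horizon or the accuracy in the base (see, e.g., Kane et al. [2023]).

Among our *tools*, the convexity of Bellman inequalities is the basis of approximate linear programming [Schweitzer and Seidmann, 1985, de Farias and Van Roy, 2004]. The volume argument follows cutting-plane methods. The combination of duality with $\epsilon$-nets is familiar from geometric covering [Brönnimann and Goodrich, 1995], and Theorem 4(b) uses the averaging argument of Plotkin [1960].

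## 7 Conclusion

For planning with a generative model and unrestricted action sets, the Lebesgue constant matters to every algorithm. Reducing it below $1/\gamma$ with few auxiliary features is sufficient, reducing it to $1+2/\gamma$ is necessary, and both levels are exact. For any feature map, convexity and adaptivity bound the cost by $2^{O(d)}$ times a fixed polynomial in the effective horizon and the accuracy.

Three questions remain open. We do not know which finer invariant decides the complexity between the two thresholds, whether Theorem 3 has an analogue for few actions, or whether Theorem 8 extends to stage-dependent parameters.

## A General-interest results

**Lemma 2.** *There is an absolute constant $c_0\ge1$ with the following property. Let $a>0$, let $\nu$ be a probability measure on $\mathbb R^d$, and let $\nu_m$ be the empirical measure of $m$ independent draws. With probability at least $0.9$, every set $E=\{u:|u^\top w|>a\}$, $w\in\mathbb R^d$, satisfies*

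$$\nu(E)\le2\nu_m(E)+\frac{c_0d\log2m}m,\qquad\nu_m(E)\le2\nu(E)+\frac{c_0d\log2m}m.$$

*Proof.* Each $E$ is a union of two halfspaces, so the class has growth function $G(2m)\le(2m+1)^{2d+2}$. Put $u=(\log G(2m)+\log80)/m$. The relative Vapnik–Chervonenkis inequalities [Boucheron et al., 2005, Theorem 5.1] state that each of

$$\nu(E)-\nu_m(E)\le2\sqrt{u\,\nu(E)},\qquad\nu_m(E)-\nu(E)\le2\sqrt{u\,\nu_m(E)}$$

holds for all $E$ with probability at least $0.95$. Now use $2\sqrt{ut}\le t/2+2u$. $\square$

All our discounted upper bounds use the next lemma. An adaptive probing rule *certifies with factor $L$ at tolerance $\tau$* if, for all backups satisfying (1), it ends with $\operatorname{diam}\mathcal V_\tau(S)\le L\tau$. The empty set has diameter zero.

**Lemma 3.** *Let $L\ge1$, $\alpha,\delta\in(0,1)$ and $\xi=\alpha/(2L)$. Suppose that for every $\tau\ge\xi$, some rule certifies with factor $L$ using at most $n_0$ probes. Put*

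$$J=1+\Big\lceil\log_2\frac{2B}\xi\Big\rceil,\qquad s=\Big\lceil\frac{18B^2}{\xi^2}\Big(d\log\Big(1+\frac{6B}\xi\Big)+\log\frac{2n_0J}\delta\Big)\Big\rceil.$$

*Then $n_0Js$ queries suffice to achieve $\|\hat q-q^*\|_\infty\le(1+4L)\mathcal E_\infty(q^*)+\alpha$ with probability at least $1-\delta$.*

*Proof.* Run the rule for $\tau=\xi,2\xi,\dots,2^{J-1}\xi$. Use $s$ fresh queries at each new point, and reuse the backup if a point recurs. Let $S$ be the set of all probed points. Return a minimizer $\hat q$ of $\max_{x\in S}|f(x)-\widehat T_xf|$ over $f\in B\,\mathbb B$.

For $f\in B\,\mathbb B$, the terms in $\widehat T_xf$ lie in $[-B,B]$ and are $1$-Lipschitz in $f$. The ball $B\,\mathbb B$ has a $\xi/3$-net of size at most $(1+6B/\xi)^d$. Apply Hoeffding's inequality on this net, conditionally on the past, and take a union bound over the at most $n_0J$ probes. With probability at least $1-\delta$,

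$$|\widehat T_xf-(Tf)(x)|\le\xi\qquad\text{for all }x\in S,\ f\in B\,\mathbb B.$$

Work on this event. Let $f^*\in\mathcal F$ attain $\varepsilon=\mathcal E_\infty(q^*)$. Since $\varepsilon\le\|q^*\|_\infty\le B/2$, we have $f^*\in B\,\mathbb B$. Its residuals on $S$ are at most $2\varepsilon+\xi\le2B$, and so are those of $\hat q$. One of the tolerances satisfies $2\varepsilon+\xi\le\tau\le2(2\varepsilon+\xi)$. Both functions belong to $\mathcal V_\tau(S)$, whose diameter is at most $L\tau$. Hence $\|\hat q-q^*\|_\infty\le\varepsilon+2L(2\varepsilon+\xi)$. $\square$

We will also use the following immediate consequence of (1):

$$|(f-g)(x)|\le\gamma\|f-g\|_\infty+2\tau\qquad\text{for }f,g\in\mathcal V_\tau(S),\ x\in S. \tag{2}$$

The lower bounds rest on a standard coupling argument.

**Lemma 4.** *Consider $M$ processes whose target functions are pairwise at least $2\Delta$ apart. Suppose there is a reference process such that, for each possible query, all but at most $\omega M$ of the processes have the reference law at that query. Then any planner with at most $n$ queries, exact or not, has error below $\Delta$ with probability at most $n\omega+1/M$ on one of the $M$ processes.*

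*Proof.* Run the planner on the reference process. Couple its run on process $i$ to this run, so that the two agree until a query is made at which their laws differ. For each realization of the reference run, this happens for at most $n\omega M$ indices. For all other indices the output is the reference output, which is at distance less than $\Delta$ from at most one target. Average over $i$. $\square$

## B Proofs from Section 3

### B.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) Let $S$ be a smallest $\lambda$-norming set. For each $x$, the functional $g|_S\mapsto g(x)$, $g\in\mathcal F$, is well defined and has norm at most $\lambda$. By the Hahn–Banach theorem, it is represented by weights $w_y(x)$ with $\sum_{y\in S}|w_y(x)|\le\lambda$. Take $Rf=\sum_{y\in S}f(y)w_y$.

(b) The rows $R(x,\cdot)$ of the operator span a space of dimension $D$. Choose $D$ rows $R(x_j,\cdot)$ whose determinant in this space is largest in absolute value. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. So the measure $w=\sum_j|R(x_j,\cdot)|$ dominates every $|R(x,\cdot)|$, and its mass is at most $D\lambda$.

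Let $g\in\mathcal F$ have $\|g\|_\infty=|g(x)|=1$, and put $E=\{y:|g(y)|>1/((1+\eta)\lambda)\}$. Then

$$1=|Rg(x)|\le\frac1{1+\eta}+w(E).$$

The normalization of $w$ therefore gives $E$ probability at least $\eta/(2D\lambda)$. By Lemma 2, some sample of size $m$ meets every such $E$ as soon as $c_0d\log(2m)/m<\eta/(2D\lambda)$. This sample is $(1+\eta)\lambda$-norming. $\square$

*Proof of Proposition 2.* Probe a smallest $\lambda$-norming set $S$. By (2), any $f,g\in\mathcal V_\tau(S)$ satisfy $\|f-g\|_\infty\le\lambda(\gamma\|f-g\|_\infty+2\tau)$. This rule certifies with factor $L$ at every tolerance, and Lemma 3 applies. $\square$

### B.2 Towards the proof of Theorem 3

**Lemma 5** (Hidden peaks). *There is an absolute constant $C_1$ with the following property. Let $\lambda>1$ and $N=N(\lambda)$, and suppose that $\omega:=C_1(d\log2N)^2/N\le1/4$. Then there are $M\ge1/\omega$, functions $g_1,\dots,g_M\in\mathcal F$ and points $x_0,\dots,x_M$ such that:*

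1. *$g_i(x_i)=\|g_i\|_\infty=1$, and $|g_i(x_j)|\le1/\lambda$ for all $j\ne i$;*
2. *for each $x\in\mathcal X$, at most $\omega M$ indices $i$ have $|g_i(x)|>1/\lambda$.*

*Proof.* Take $C_1=128c_0^2$ and $p=2c_0d\log(2N)/N$. The hypothesis gives $N\ge2$ and $p\le1/32$. For $g\in\mathcal F$ of norm one, let $E_g=\{x:|g(x)|>1/\lambda\}$.

Let $\nu$ be any probability measure on $\mathcal X$. Take a sample of $N-1$ points for which the conclusion of Lemma 2 holds for the feature vectors. This sample is not $\lambda$-norming, so it misses some $E_g$. Hence $\nu(E_g)\le p$.

There are finitely many distinct sets $E_g$. By the minimax theorem, some finitely supported law $\pi$ on the unit sphere of $\mathcal F$ therefore satisfies

$$\pi\{g:x\in E_g\}\le p\qquad\text{for every }x\in\mathcal X.$$

After changing signs, every $g$ in its support has a point $x_g$ with $g(x_g)=1$.

Draw $m=\lfloor1/(8p)\rfloor$ functions $g_i$ independently from $\pi$, and let $x_i=x_{g_i}$. Note that $4\le m\le N$ and $m\ge1/(16p)$. Call an ordered pair $i\ne j$ *bad* if $x_j\in E_{g_i}$. The expected number of bad pairs is at most $m^2p\le m/8$. With probability at least $1/2$, there are at most $m/4$ of them.

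Next apply Lemma 2 to the coefficient vectors of the $g_i$, with $w=\varphi(x)$. With probability at least $0.9$, every $x$ lies in at most

$$2pm+c_0d\log2m\le2c_0d\log2N$$

of the sets $E_{g_i}$.

Fix a sample with both properties, and delete one index from each bad pair. Label one of the remaining indices $0$, and the others $1,\dots,M$. Then $M\ge3m/4-1\ge m/2\ge1/(32p)$. It follows that $\omega M\ge2c_0d\log2N\ge1$, which gives all the claims. $\square$

The next lemma lets one transition law serve all the hypotheses at once.

**Lemma 6** (Random choice sets). *Let $a<1$. Suppose $g_1,\dots,g_M$ and $x_0,\dots,x_M$ satisfy $g_i(x_i)=1$ and $g_i(x_j)\le a$ for $j\ne i$. For every $t\in[a,1]^M$, there is a random nonempty set $A\subseteq\{x_0,\dots,x_M\}$ with $\mathbb E\max_{y\in A}g_i(y)=t_i$ for all $i$.*

*Proof.* For $p\in[0,1]^M$, let $A$ contain $x_0$, and contain each other $x_j$ independently with probability $p_j$. The function $\Psi_i(p)=\mathbb E\max_Ag_i-t_i$ is continuous. It is nonpositive on the face $p_i=0$ and nonnegative on the face $p_i=1$. By the Poincaré–Miranda theorem, functions with these properties have a common zero in the cube. $\square$

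We write $[u]_a^b$ for the projection of $u$ onto the interval $[a,b]$.

**Lemma 7.** *In the setting of Lemma 6, suppose that $g_i\in\mathbb B$ and $0\le a\le1/3$. Suppose also that for some $b\in[0,1]$ and each $x\in\mathcal X$, all but at most $\omega M$ indices satisfy*

$$b-\gamma(1-a)\le g_i(x)\le b. \tag{3}$$

*Then any planner with at most $n$ queries has error below $1/6$ with probability at most $n\omega+1/M$ on some process with $q^*\in\mathcal F$.*

*Proof.* Put $t_i(x)=\big[1+(g_i(x)-b)/\gamma\big]_a^1$. In every process, the next choice set at $x$ is the random set that Lemma 6 gives for $t(x)$. In process $i$, the reward at $x$ is

$$r_i(x)=\tfrac12\big(g_i(x)-\gamma t_i(x)\big)\in[-1,1].$$

Then $T(g_i/2)=r_i+\gamma t_i/2=g_i/2$, so this process has $q^*=g_i/2\in\mathcal F$.

Whenever (3) holds, the projection in $t_i(x)$ is inactive and $r_i(x)=(b-\gamma)/2$. Use this constant reward in the reference process. For $i\ne j$, the targets differ at $x_i$ by at least $(1-a)/2\ge1/3$. Now apply Lemma 4. $\square$

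### B.3 Proof of Theorem 3

Let $\lambda=1+2/\gamma$, and define $\omega$ as in Lemma 5. We show that $\mathcal Q_\gamma(\mathcal F)\ge1/(4\omega)$. This is trivial if $\omega>1/4$.

Otherwise, take the family from Lemma 5 and put $a=b=1/\lambda\le1/3$. Since $\gamma(1-a)=2/\lambda$, condition (3) reads $|g_i(x)|\le1/\lambda$. By Lemma 7, a planner with $n\le1/(4\omega)$ queries succeeds with probability at most $1/4+\omega\le1/2$ on some realizable process. $\square$

### B.4 Proof of Theorem 4

**Part (a).** Since $\gamma\lambda>1$, we can fix $a\in(0,1/3]$ with $\gamma(1-a)\ge\max\{a,1/\lambda\}$.

Take $s=\lfloor d/\lceil2/a\rceil\rfloor$ disjoint blocks of size $\lceil2/a\rceil$ in $\{1,\dots,d\}$. Form a random set by picking one element uniformly from each block. By Hoeffding's inequality, two independent such sets share more than $as$ elements with probability at most $e^{-a^2s/2}$. A union bound gives sets $I_0,\dots,I_M$ of size $s$, with $M+1=\lfloor e^{a^2s/4}\rfloor$ and $|I_i\cap I_j|\le as$ for $i\ne j$.

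Let $\mathcal X\subset\mathbb R^d$ consist of the basis vectors $e_1,\dots,e_d$ and the vectors $x_i=(\lambda/s)\mathbf 1_{I_i}$, with $\varphi(x)=x$. The basis vectors form a $\lambda$-norming set, so $N(\lambda)\le d$.

Put $g_i(x)=x^\top\mathbf 1_{I_i}/\lambda$. Then $g_i(x_i)=1$, $g_i(x_j)\in[0,a]$ for $j\ne i$, and $g_i(e_k)\in\{0,1/\lambda\}$. With $b=\gamma(1-a)$, condition (3) holds unless $x=x_i$. Lemma 7, with $\omega=1/M$, gives $\mathcal Q_\gamma(\mathcal F)\ge2M/3-1$.

**Part (b).** Fix $\beta$ with $\lambda-1<\beta<2/\gamma$, and put $m=d-1$. Let $\mathcal X\subset\mathbb R\times\mathbb R^m$ consist of the points $(0,e_k)$, $k\le m$, and the points $(1,\beta\sigma/m)$, $\sigma\in\{-1,1\}^m$. Again let $\varphi(x)=x$. We identify $u\in\mathcal F$ with its coefficients $(u_0,u_1,\dots,u_m)$, so that

$$\|u\|_\infty=\max\Big\{\max_{k\ge1}|u_k|,\ \ |u_0|+\frac\beta m\sum_{k\ge1}|u_k|\Big\}. \tag{4}$$

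*The norming number is large.* Fix $t>0$ with $(1+\beta)/(1+\beta t)>\lambda$, and let $|S|<\frac12e^{mt^2/2}$. By Hoeffding's inequality, some sign vector $\sigma'$ has $|\sigma^\top\sigma'|\le tm$ for every $\sigma$ that occurs in $S$. The function $u=(1,\sigma')$ has norm $1+\beta$, and $|u|\le1+\beta t$ on $S$. Hence $N(\lambda)\ge\frac12e^{mt^2/2}$.

*The candidates have small packings.* Put $\eta=(1-\gamma)/10$. Since $\beta\gamma<2$, we can fix $\kappa\in(0,1-\gamma)$ and an integer $r\ge2$ with

$$\beta(\gamma+\kappa)(1+\kappa)\frac r{2(r-1)}<1-\kappa. \tag{5}$$

Let $L=2/(\kappa\eta)$. Suppose that $S$ contains all the points $(0,e_k)$, and that $\Delta:=\operatorname{diam}\mathcal V_\tau(S)>L\tau$. We claim that every $\eta\Delta$-separated subset of $\mathcal V_\tau(S)$ has at most $M_0$ elements, where $M_0$ depends only on $\gamma$ and $\beta$.

By (4), the zeroth coefficients of the candidates lie in an interval of length $\Delta$. Split it into $\lceil1/(\kappa\eta)\rceil$ pieces of length at most $\kappa\eta\Delta$. Colour each pair $f,g$ in the separated set by $\lfloor\log_{1+\kappa}(\|f-g\|_\infty/(\eta\Delta))\rfloor$. The numbers of pieces and colours depend only on $\gamma$ and $\beta$.

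If the set is large enough, the pigeonhole principle and Ramsey's theorem give $r$ of its elements and a number $\rho\ge\eta\Delta$ such that all their pairwise differences $u$ satisfy

$$\rho\le\|u\|_\infty\le(1+\kappa)\rho,\qquad|u_0|\le\kappa\rho.$$

Since $2\tau\le\kappa\eta\Delta$, inequality (2) gives

$$\max_{k\ge1}|u_k|\le(\gamma+\kappa)\|u\|_\infty<\|u\|_\infty.$$

The second term in (4) must therefore attain the maximum, so $\frac\beta m\sum_{k\ge1}|u_k|\ge(1-\kappa)\rho$.

On the other hand, for each $k\ge1$, the $k$th coefficients of the $r$ elements lie in an interval of length $\ell=(\gamma+\kappa)(1+\kappa)\rho$. Each point of this interval separates at most $r^2/4$ pairs. The average of $|u_k|$ over the pairs is thus at most $\ell r/(2(r-1))$. Averaging over $k$ contradicts (5), which proves the claim.

*The probing rule.* First probe the $m$ points $(0,e_k)$. While $\Delta>L\tau$, take a maximal $\eta\Delta$-separated subset of $\mathcal V_\tau(S)$. For each pair $z,z'$ in it, probe a maximizer of $|z-z'|$. This takes at most $M_0^2$ probes.

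Let $f,g$ survive the round, and let $z,z'$ be elements of the separated set within $\eta\Delta$ of them. If $z\ne z'$, apply (2) at the point probed for this pair to get

$$\|f-g\|_\infty\le\|z-z'\|_\infty+2\eta\Delta\le\gamma\|f-g\|_\infty+2\tau+4\eta\Delta.$$

The same inequality is trivial if $z=z'$. Thus $\|f-g\|_\infty\le5\eta\Delta/(1-\gamma)=\Delta/2$.

Each round halves the diameter, which starts at no more than $2B$. The rule therefore certifies with factor $L$ using $m+O(M_0^2\log(2+B/\tau))$ probes. Lemma 3, with $\alpha=1/7$ and $\delta=1/3$, gives $\mathcal Q_\gamma(\mathcal F)\le C'd^2$. $\square$

### B.5 Proof of Theorem 5

(a) Take $R$ from Proposition 1(a). Put $\hat q_{H+1}=0$ and $\hat q_h=RT_h\hat q_{h+1}$, which takes $N$ exact queries per stage. By Lebesgue's lemma, the errors $e_h=\|\hat q_h-q^*_h\|_\infty$ satisfy $e_h\le\lambda e_{h+1}+(1+\lambda)\varepsilon$. Hence $e_1\le\frac{\lambda+1}{\lambda-1}\lambda^H\varepsilon\le2\lambda^H\varepsilon$.

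(b) With $c=1/(4C_1)$, the assumption on $n$ gives $\omega\le n\omega\le1/4$. Take the family from Lemma 5, and put

$$a=\frac1\lambda,\qquad\rho=\frac{\lambda-1}2,\qquad b_1=\min\Big\{\frac12,\ \lambda\rho^{H-1}\varepsilon\Big\},\qquad b_h=b_1\rho^{1-h}.$$

Let $t_i(x)=[1+\rho(g_i(x)-a)]_a^1$. Since $1-2\rho a=a$, the projection is inactive when $|g_i(x)|\le a$. We define process $i$ backwards, omitting any stage that does not exist.

- At stage $H$, the reward is $b_H(g_i-[g_i]_{-a}^a)$ and the next choice set is $\{x_0\}$. Thus $\mathcal E_\infty(q_H^*)\le ab_H\le\varepsilon$, and $q_H^*(x_j)=b_H(1-a)\mathbf 1\{j=i\}$.
- At stage $H-1$, the next choice set contains $x_0$, and contains each other $x_j$ with probability $(t_j(x)-a)/(1-a)$. The reward is $b_{H-1}g_i-b_H(t_i-a)$. Thus $q^*_{H-1}=b_{H-1}g_i$.
- At each stage $h\le H-2$, the next choice set is given by Lemma 6 for $t(x)$. The reward is $b_hg_i-b_{h+1}t_i$. Thus $q_h^*=b_hg_i$.

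All rewards lie in $[-1,1]$, and the transitions do not depend on $i$. Since $b_h=\rho b_{h+1}$, the reward at $(h,x)$ depends only on $h$ whenever $|g_i(x)|\le a$. These values define the reference process.

For $i\ne j$, the functions $q_1^*$ of processes $i$ and $j$ differ at $x_i$ by at least $b_1(1-a)\ge2\min\{1/6,\rho^H\varepsilon\}$. Lemma 4 completes the proof, because $n\omega+1/M\le1/2$. $\square$

### B.6 Proof of Corollary 6

Statement 2 implies statement 1. Statement 3 implies statement 2, by Proposition 2 with $\lambda=2/(1+\gamma)$ and the bound $\dim\mathcal F^\ell\le(\dim\mathcal F)^\ell$.

Now assume statement 1. Given $\ell$ and $\lambda>1$, choose $k$ with $\lambda^k\ge1+2/\gamma$. By Theorem 3, $\mathcal F^{\ell k}$ has a $\lambda^k$-norming set of polynomial size. Applying its defining inequality to $g^k$, for $g\in\mathcal F^\ell$, shows that this set is $\lambda$-norming for $\mathcal F^\ell$. $\square$

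## C Proofs from Section 4

*Proof of Lemma 1.* Write $h=\sum_jp_jf_j+e$, where $p$ is a probability vector, $f_j\in\mathcal V_\tau(S)$ and $\|e\|_\infty\le\tau$. For $x\in S$, the two properties in (1) give

$$\widehat T_xh\le\sum_jp_j\widehat T_xf_j+\tau\le\sum_jp_jf_j(x)+2\tau\le h(x)+3\tau.$$

If $x\in S$ maximizes $f-h$, then

$$\max(f-h)=f(x)-h(x)\le\widehat T_xf-\widehat T_xh+4\tau\le\gamma\max(f-h)+4\tau.\qquad\square$$

*Proof of Theorem 7.* Volumes are taken in $\mathcal F\cong\mathbb R^d$. At the start of a round, $\mathcal V_\tau(S)$ is compact and nonempty, so $W$ is a convex body. We write $\mathcal V'$ and $W'\subseteq W$ for the sets $\mathcal V_\tau(S)$ and $W_\tau(S)$ after the probes of the round.

**The choices are possible.** For $z$ we use the averaging argument of Stein [1956]. By Fubini's theorem,

$$\int\operatorname{vol}\big(W\cap(y-W)\big)\,dy=(\operatorname{vol}W)^2.$$

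The integrand vanishes outside $2W$. Hence it is at least $2^{-d}\operatorname{vol}W$ at some $y=2z$ with $z\in W$. For $K=W-z$, the symmetric body $K_0=K\cap-K$ then has volume at least $2^{-d}\operatorname{vol}K$.

Let $Z\subseteq K-\frac14K$ be a maximal set for which the translates $v+\frac18K_0$, $v\in Z$, are disjoint. These translates lie in $K-\frac38K\subseteq K-K$. The inequality of Rogers and Shephard [1957] states that $\operatorname{vol}(K-K)\le\binom{2d}d\operatorname{vol}K\le4^d\operatorname{vol}K$. So $|Z|\le4^d\,8^d\,2^d=64^d$. By maximality,

$$K-\tfrac14K\subseteq Z+\tfrac14K_0\subseteq Z+\tfrac14K.$$

**A round that does not stop removes volume.** In such a round, some $u\in z+\frac12K$ lies outside the compact convex set $W'$. Some closed halfspace with $u$ on its boundary is disjoint from $W'$. The body $u+\frac12K_0$ is contained in $W$ and is symmetric about $u$, so half of its volume lies in this halfspace. Therefore

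$$\operatorname{vol}W'\le\big(1-\tfrac12\,4^{-d}\big)\operatorname{vol}W.$$

The volume starts at $(B+\tau)^d\operatorname{vol}\mathbb B$, and it is at least $\tau^d\operatorname{vol}\mathbb B$ as long as a candidate remains. So at most $2\cdot4^dd\log(1+B/\tau)$ rounds fail to stop. Each round makes at most $64^d$ probes, which gives the stated count.

**At the stop, the diameter is small.** We may assume that $\mathcal V'\ne\emptyset$ and $z+\frac12K\subseteq W'$. Fix any $x\in\mathcal X$, probed or not. Put

$$a=\max_{k\in K}k(x),\qquad b=-\min_{k\in K}k(x),$$

and let $k_0\in K$ attain the minimum.

Take $f\in\mathcal V'$. Since $f-z-\frac14k_0\in K-\frac14K$, there are $v\in Z$ and $k_1\in K$ with

$$f=v+h,\qquad h=z+\tfrac14k_0+\tfrac14k_1\in z+\tfrac12K\subseteq W'.$$

A maximizer of $v=f-h$ was probed in this round. Lemma 1 thus gives $\max v\le4\tau/(1-\gamma)$, and so

$$f(x)-z(x)\le\frac{4\tau}{1-\gamma}+\frac{a-b}4.$$

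This bound holds for every $f\in\mathcal V'$. After adding $\tau$ to its right side, it holds for every element of $W'$. Since $W'$ contains $z+\frac12K$,

$$\frac a2\le\frac{4\tau}{1-\gamma}+\tau+\frac{a-b}4.$$

Hence $a+b\le20\tau/(1-\gamma)$. Now $a+b$ is the largest difference at $x$ between two elements of $W$. Since $x$ was arbitrary and $\mathcal V'\subseteq W$, the diameter bound follows. $\square$

*Proof of Theorem 8.* Apply Lemma 3 to Algorithm 1, with $L=20/(1-\gamma)$ and $\xi=\alpha(1-\gamma)/40$. Write $\iota=\log\frac2{\alpha\delta(1-\gamma)}$. Then

$$n_0=O(256^dd\,\iota),\qquad J=O(\iota),\qquad s=O\big(d\,\iota\,(1-\gamma)^{-4}\alpha^{-2}\big).$$

Their product has the stated form, and $1+4L\le81/(1-\gamma)$. $\square$

## D Proofs from Section 5

*Proof of Proposition 9.* (a) We use M. Riesz's classical lemma: if a real trigonometric polynomial $p$ of degree at most $k$ attains its maximum modulus at $t_0$, then $|p(t)|\ge|p(t_0)|\cos k(t-t_0)$ for $|t-t_0|\le\pi/(2k)$.

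Let $G=\lceil5k\sqrt{m/(1-\gamma)}\rceil$. Every angle is within $\pi/G$ of a grid angle. Applying the lemma one coordinate at a time shows that the grid is $\sec^m(\pi k/G)$-norming. Since $\log\sec t\le t^2$ for $|t|\le1$,

$$m\log\sec\frac{\pi k}G\le\frac{\pi^2(1-\gamma)}{25}\le\frac{1-\gamma}2\le\log\frac2{1+\gamma}.$$

Finally, $G\le3(2k+1)\sqrt{m/(1-\gamma)}$, which gives the bound on the grid size $G^m$.

(b) A planner for $\mathcal F$ is also a planner for any subspace of $\mathcal F$. We may therefore take $\mathcal F$ to be the span of the $m$ cosines.

For a sign vector $\sigma$, the function $g_\sigma(x)=\frac1m\sum_j\sigma_j\cos x_j$ has norm one, because $\mathcal X\supseteq\{0,\pi\}^m$. For fixed $x$ and uniform $\sigma$, Hoeffding's inequality gives $\mathbb P(|g_\sigma(x)|\ge1/5)\le2e^{-m/50}$. So no set with fewer than $\frac12e^{m/50}$ points is $5$-norming.

For $\gamma\ge1/2$, we conclude that $N(1+2/\gamma)\ge N(5)\ge\frac12e^{m/50}$. Theorem 3 gives the claim. $\square$

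*Proof of Corollary 10.* The lower bound is Proposition 9(b) with $m=d$ and $\mathcal F$ the span of the cosines. The upper bound is Theorem 8 with $\alpha=1/7$ and $\delta=1/3$. $\square$
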